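# LIPSCHITZ CONSTANTS OF ITERATED APPROXIMATE SOLUTION MAPPINGS TO CONCAVE-CONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve $k$ parametric equilibrium problems in succession, each up to a tolerance and over the approximate solution set of its predecessor. The bifunctions are Lipschitz, concave-convex and zero on the diagonal, and the initial set is compact, convex and $n$-dimensional. For fixed $n,k$ and small tolerances, we prove that the worst-case Hausdorff Lipschitz constant of the final set has the order of the reciprocal product of the $\min\{n,k\}$ smallest tolerances. For convex optimization problems with a common small tolerance, the worst-case constant grows exponentially in $k$ exactly when $n\ge2$. Its lower and upper growth rates are less than the golden ratio and tend to it as $n\to\infty$.

2020 *Mathematics Subject Classification*: 90C31, 49K40, 90C29, 52A20.

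*Key words and phrases*: Parametric equilibrium problems, Approximate solution mapping, Lexicographic optimization, Hausdorff metric, Lipschitz constant.

## 1. INTRODUCTION

Optimization problems, variational inequalities and saddle point problems can all be written as equilibrium problems [8]. Their exact solutions may jump under a small change of the data, while their approximate solutions behave better. Attouch and Wets [5] obtained Lipschitz estimates for the $\epsilon$-minimizers of convex functions. Li, Li and Chen [13] proved that the $\epsilon$-solution set of an equilibrium problem is Lipschitz in the Hausdorff metric when the bifunction is concave in its first variable and Lipschitz in the parameter. Related Hölder estimates for scalar and vector problems appear in [3, 4]. Each of these results concerns a single problem.

Under the assumptions of [13], the approximate solution set is again compact and convex. It can therefore be the feasible set of a second problem, whose approximate solutions are the feasible set of a third, and so on. In optimization, this is the method of concessions for ranked objectives. Nefedov [14] studied it as a regularization of lexicographic problems, and Klepikova [12] considered the stability of such problems. Existence and well-posedness for lexicographic equilibrium problems were treated in [7] and [2]. More recently, Abernethy, Schapire and Syed [1] examined when approximate lexicographic max-min solutions approach the exact one as the tolerance vanishes. To our knowledge, the Lipschitz constant of the iterated mapping at given positive tolerances has not been determined.

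This paper asks how that constant depends on the tolerances $\epsilon_1,\dots,\epsilon_k$ and on the number $k$ of levels. One level costs a factor of order $1/\epsilon_i$, so multiplying one-level estimates gives at best the order $1/(\epsilon_1\cdots\epsilon_k)$. For Lipschitz concave-convex bifunctions that vanish on the diagonal, we show that in dimension $n$ only the $\min\{n,k\}$ smallest tolerances count, wherever they occur in the sequence. Linear programs attain this order. Under concavity alone, all $k$ tolerances can count even on the real line.

The remaining factor in our estimate is exponential in $k$, and this is unavoidable already in the plane. For convex optimization with a common tolerance, we place the growth rate between two explicit algebraic numbers, both tending to $\varphi=(1+\sqrt5)/2$ as $n\to\infty$. We do not determine the exact rate for an individual $n\ge2$.

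As in [5, 13], we repair a perturbed solution by moving it toward a better one. The dimension enters through bases of maximal determinant, a device that goes back to Auerbach and appears in [6] as barycentric spanners. The polytope in Theorem 2.2 is modelled on the deformed cubes of Klee and Minty [11].

Section 2 contains the estimate in terms of the tolerances and the examples showing its sharpness. Section 3 treats optimization problems, including the growth in $k$, and variational inequalities.

## 2. LIPSCHITZ CONTINUITY OF THE ITERATED APPROXIMATE SOLUTION MAPPING

Let $X,Y$ be normed spaces and let $M\subset Y$ be nonempty. Let $n\ge1$ and $D,L>0$, and let $E\subset X$ be a nonempty compact convex set with $\dim E\le n$ and $\operatorname{diam}E\le D$. Given $f_1,\dots,f_k:E\times E\times M\to\mathbb R$ and positive tolerances $\epsilon=(\epsilon_1,\dots,\epsilon_k)$, put $S^0_\epsilon(\mu)=E$ and

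$$S^i_\epsilon(\mu)=\{x\in S^{i-1}_\epsilon(\mu): f_i(x,y,\mu)+\epsilon_i\ge0,\ \ \forall y\in S^{i-1}_\epsilon(\mu)\}.$$

Thus $S^1_\epsilon$ is the mapping studied in [13].

We call $f:E\times E\to\mathbb R$ *admissible* if, for all $x,y\in E$,

- $f(x,x)=0$;
- $f(\cdot,y)$ is concave and $L$-Lipschitz;
- $f(x,\cdot)$ is convex.

In Lemmas 2.1–2.3 we assume that $\dim X=n$. A *body* is a compact convex subset of $E$ with nonempty interior. For a body $K$ and $u\in X^*$, let $h_K(u)=\max_{x\in K}u(x)$ and $w_K(u)=h_K(u)+h_K(-u)$. The width $w_K$ is a norm on $X^*$. The diameter and the Hausdorff metric are given by

$$\operatorname{diam}K=\max_{\|u\|\le1}w_K(u),\qquad H(K,K')=\max_{\|u\|\le1}|h_K(u)-h_{K'}(u)|.$$

Consequently,

$$H(K,K')\le\rho(K,K')\operatorname{diam}K,\qquad\text{where}\quad \rho(K,K'):=\sup_{u\ne0}\frac{|h_K(u)-h_{K'}(u)|}{w_K(u)}.\tag{1}$$

We use two classical facts. By Ky Fan's inequality [10], for an admissible $f$ and a body $K$ there is $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$. By Minkowski's centroid inequality [9], the centroid $z$ of $K$ satisfies

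$$z-\tfrac1n(K-z)\subset K,\qquad h_K(u)-u(z)\ge\frac{w_K(u)}{n+1}\quad(u\in X^*).\tag{2}$$

**Lemma 2.1.** *Let $f$ be admissible, $K$ a body and $\epsilon>0$. Put*

$$G(x)=\sup_{y\in K}(-f(x,y)),\qquad S=\{x\in K:G(x)\le\epsilon\}.$$

*Then $S$ is a body, and the following statements hold.*

(a) *The centroid $z$ of $S$ satisfies $G(z)\le n\epsilon/(n+1)$, and $f(x,z)\le n\epsilon$ for all $x\in S$.*

(b) *There is $q\in X^*$ with $\|q\|\le L/\epsilon$ and $w_S(q)\le1$ such that*

$$w_K(u)\le(n+1)\max\{1,w_K(q)\}\,w_S(u),\qquad\forall u\in X^*.$$

*Proof.* Since $|f|\le LD$, the function $G$ is finite, convex and $L$-Lipschitz on $E$. It is nonnegative on $K$, and Ky Fan's inequality gives $x^*\in K$ with $G(x^*)=0$. The compact convex set $S$ contains all points of $K$ within distance $\epsilon/L$ of $x^*$, so it is a body.

(a) For $x\in S$, (2) gives $\hat x\in S$ with $z=(x+n\hat x)/(n+1)$. Taking $x=x^*$ proves the bound on $G(z)$. For arbitrary $x\in S$, concavity gives

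$$0=(n+1)f(z,z)\ge f(x,z)+nf(\hat x,z)\ge f(x,z)-n\epsilon.$$

(b) Let $\theta\in(0,1]$ be maximal with $z+\theta(K-z)\subset S$. Then $w_K\le w_S/\theta$. If $\theta=1$, take $q=0$.

Otherwise, maximality and compactness give $y\in K$ such that $x=z+\theta(y-z)$ satisfies $G(x)=\epsilon$. The point $x$ is interior to $K$, so $G$ has a subgradient $p$ at $x$ with $\|p\|\le L$. The subgradient inequality gives $p(x)=h_S(p)$ and $p(x-x^*)\ge\epsilon$. Hence $w_S(p)\ge\epsilon$. Put $q=p/w_S(p)$. Then $\|q\|\le L/\epsilon$ and $w_S(q)=1$, and (2) yields

$$\frac1{n+1}\le q(x-z)=\theta q(y-z)\le\theta w_K(q).\qquad\blacksquare$$

**Lemma 2.2.** *Let $(f,K,\epsilon,S)$ and $(f',K',\epsilon',S')$ be as in Lemma 2.1. Suppose that $\sup|f-f'|+|\epsilon-\epsilon'|\le\delta$ and $w_K\le Aw_S$. If*

$$r:=8(n+1)^3A\,\rho(K,K')+4(n+1)\frac\delta\epsilon\le1,$$

*then $\rho(S,S')\le r$.*

*Proof.* Translate the centroid of $S$ to the origin, and put

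$$\eta=(n+1)A\,\rho(K,K'),\qquad\gamma=2(n+1)\eta\epsilon+\delta,\qquad t=\frac{2(n+1)\gamma}{\epsilon}=\frac r2.$$

Then $\eta\le t\le1/2$. By (2), $w_K\le(n+1)Ah_S\le(n+1)Ah_K$. Thus $|h_{K'}-h_K|\le\eta h_K$, and

$$(1-\eta)K\subset K',\qquad(1-\eta)K'\subset K.\tag{3}$$

For $x\in S$ and $y\in E$, convexity of $f(x,\cdot)$ and Lemma 2.1(a) give

$$-(1-\eta)f(x,y)\le-f(x,(1-\eta)y)+n\eta\epsilon.$$

Let $G_1(x)=\sup_{y\in K'}(-f(x,y))$. Taking suprema over $K'$ and over $K$, and using (3), we obtain on $S$

$$(1-\eta)G_1\le G+n\eta\epsilon,\qquad(1-\eta)G\le G_1+n\eta\epsilon.$$

Since $0\le G\le\epsilon$ on $S$, it follows that $|G_1-G|\le2(n+1)\eta\epsilon$ there. The convex function $G'(x)=\sup_{y\in K'}(-f'(x,y))+\epsilon-\epsilon'$ differs from $G_1$ by at most $\delta$. Therefore

$$S'=\{x\in K':G'(x)\le\epsilon\},\qquad|G'-G|\le\gamma\ \text{ on }S.\tag{4}$$

If $x\in S$, then $(1-t)x\in S\cap K'$ and

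$$G'((1-t)x)\le(1-t)\epsilon+\frac{tn\epsilon}{n+1}+\gamma\le\epsilon.$$

Hence $(1-t)S\subset S'$.

Conversely, let $x'\in S'$, and let $s\in[0,1]$ be minimal with $x=(1-s)x'\in S$. Suppose that $s>t$. For $t\le s'<s$, the point $(1-s')x'$ lies in $K\setminus S$ by (3). Continuity then gives $G(x)=\epsilon$. By (4) and Lemma 2.1(a), $G'(0)\le\epsilon-\epsilon/(2n+2)$. Thus

$$\epsilon-\gamma\le G'(x)\le(1-s)\epsilon+sG'(0)\le\epsilon-\frac{s\epsilon}{2(n+1)}.$$

This says that $s\le t$, a contradiction. Hence $(1-t)S'\subset S$.

The two inclusions give $|h_{S'}-h_S|\le2th_S\le rw_S$. ■

By these lemmas, a level can strongly magnify the relative error $\rho$ only if it makes the feasible set much thinner in some direction. The next lemma limits the total effect of such thinning.

**Lemma 2.3.** *Let $K_0\supset\dots\supset K_m$ be bodies, $m\ge0$. Let $q_i\in X^*$ satisfy $w_{K_i}(q_i)\le1$ and $D\|q_i\|\le a_i$ for $1\le i\le m$. Then*

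$$\operatorname{diam}K_m\prod_{i=1}^m\max\{1,w_{K_{i-1}}(q_i)\}\le n^{m+1}DP,\qquad P:=\max_{\substack{I\subset\{1,\dots,m\}\\|I|\le n-1}}\prod_{i\in I}a_i,$$

*where an empty product equals $1$.*

*Proof.* Let $Q_i=\{u\in X^*:D\|u\|\le1\}\cup\{q_1,\dots,q_i\}$. Every $v\in Q_i$ satisfies $w_{K_i}(v)\le1$. Put

$$\Delta_i=\max\{|\det(v_1,\dots,v_n)|:v_1,\dots,v_n\in Q_i\},$$

with the determinant on $X^*$ normalized so that $\Delta_0=1$. By multilinearity, $|\det(u_1,\dots,u_n)|\le\prod_j(D\|u_j\|)$ for all $u_j\in X^*$.

Let $v_1,\dots,v_n$ attain $\Delta_i$. Expanding $u\in X^*$ in this basis by Cramer's rule, we get

$$w_{K_i}(u)\le\frac n{\Delta_i}\max_j|\det(v_1,\dots,v_{j-1},u,v_{j+1},\dots,v_n)|.\tag{5}$$

For $u=q_{i+1}$, this gives $\max\{1,w_{K_i}(q_{i+1})\}\le n\Delta_{i+1}/\Delta_i$, since $\Delta_{i+1}\ge\Delta_i$. The product of these maxima is therefore at most $n^m\Delta_m$.

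Now take $i=m$ and $u\in Q_0$ in (5). Each determinant contains at most $n-1$ vectors outside $Q_0$, and these are distinct members of $\{q_1,\dots,q_m\}$. Its absolute value is thus at most $P$. Hence $\operatorname{diam}K_m\le nDP/\Delta_m$, and the result follows. ■

For $\epsilon\in(0,\infty)^k$, define

$$\Pi_n(\epsilon)=\max_{\substack{I\subset\{1,\dots,k\}\\1\le|I|\le n}}\ \prod_{i\in I}\frac{LD}{\epsilon_i},\qquad C_n=8(n+1)^5.$$

If all $\epsilon_i\le LD$, the maximum is attained at the $\min\{n,k\}$ smallest tolerances.

**Theorem 2.1.** *Let $\widetilde\epsilon\in(0,\infty)^k$. Assume that, for $i=1,\dots,k$,*

(i) *$f_i(\cdot,\cdot,\mu)$ is admissible for every $\mu\in M$;*

(ii) *$f_i(x,y,\cdot)$ is $\ell$-Lipschitz on $M$ for all $x,y\in E$.*

*Then the sets $S^k_\epsilon(\mu)$ are nonempty, compact and convex. For all $\mu,\mu'\in M$ and all $\epsilon,\epsilon'\ge\widetilde\epsilon$ (componentwise),*

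$$H(S^k_\epsilon(\mu),S^k_{\epsilon'}(\mu'))\le\frac{C_n^k\,\Pi_n(\widetilde\epsilon)}L\big(\|\epsilon-\epsilon'\|_\infty+\ell\|\mu-\mu'\|\big).\tag{6}$$

*Proof.* The case of a singleton $E$ is trivial, and the right side of (6) increases with $n$. Passing to the affine hull of $E$, we may assume that $\dim X=\dim E=n$. By Lemma 2.1, all the iterated sets are bodies.

(a) Consider two sequences $(f_i,\epsilon_i)$ and $(f_i',\epsilon_i')$ of admissible bifunctions and tolerances, with

$$\epsilon_i,\epsilon_i'\ge\widetilde\epsilon_i,\qquad\sup|f_i-f_i'|+|\epsilon_i-\epsilon_i'|\le\delta.$$

Let $K_i$ and $K_i'$ be their iterated sets. Let $q_i$ be given by Lemma 2.1(b) for $K_{i-1}\supset K_i$, and put

$$a_i=LD/\widetilde\epsilon_i,\qquad B_i=\max\{1,w_{K_{i-1}}(q_i)\}\le\max\{1,a_i\}.$$

Define $r_0=0$ and

$$r_i=8(n+1)^4B_ir_{i-1}+4(n+1)\delta/\widetilde\epsilon_i.$$

There is $\delta_0>0$, depending only on $n,k,L,D,\widetilde\epsilon$, such that all $r_i\le1$ when $\delta\le\delta_0$. For such $\delta$, Lemma 2.2 gives $\rho(K_i,K_i')\le r_i$ by induction. By (1),

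$$H(K_k,K_k')\le4(n+1)\delta\sum_{j=1}^k\frac{(8(n+1)^4)^{k-j}}{\widetilde\epsilon_j}\,B_{j+1}\cdots B_k\operatorname{diam}K_k.$$

In the $j$th term, apply Lemma 2.3 to $K_j\supset\dots\supset K_k$. It contributes at most $n-1$ factors $a_i$ with $i>j$, and $D/\widetilde\epsilon_j=a_j/L$ contributes one more. Hence

$$H(K_k,K_k')\le4n(n+1)\frac{\delta\,\Pi_n(\widetilde\epsilon)}L\sum_{j=1}^kC_n^{k-j}\le\frac{C_n^k\,\Pi_n(\widetilde\epsilon)}L\,\delta.\tag{7}$$

(b) For $t\in[0,1]$, the bifunctions $(1-t)f_i(\cdot,\cdot,\mu)+tf_i(\cdot,\cdot,\mu')$ are admissible, and $(1-t)\epsilon+t\epsilon'\ge\widetilde\epsilon$. Divide $[0,1]$ into $N$ equal parts, with $N$ so large that

$$\delta:=\big(\|\epsilon-\epsilon'\|_\infty+\ell\|\mu-\mu'\|\big)/N\le\delta_0.$$

Adding (7) over these parts proves (6). ■

**Remark 2.1.** For $k=1$, the constant in (6) has order $D/\widetilde\epsilon_1$; compare [13, Theorem 2.3], which needs fewer assumptions. The gain occurs for $k>n$. With a common tolerance $\epsilon$, the order $\epsilon^{-k}$ obtained by multiplying one-level estimates is replaced by $\epsilon^{-n}$.

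The next theorem shows that $\Pi_n$ is the correct order for every choice of small tolerances. As usual for a worst-case bound, the data depend on the tolerances.

**Theorem 2.2.** *Let $\epsilon\in(0,1/4]^k$ and $m=\min\{n,k\}$. There are a polytope $E\subset\mathbb R^m$ and linear functions $\phi_i(\cdot,\mu)$, $\mu\in[0,1/2]$, such that $f_i(x,y,\mu)=\phi_i(y,\mu)-\phi_i(x,\mu)$ satisfy the assumptions of Theorem 2.1 with $L=D=\ell=1$, and*

$$\liminf_{\mu\downarrow0}\frac{H(S^k_\epsilon(\mu),S^k_\epsilon(0))}\mu\ge4^{-m}\Pi_n(\epsilon).$$

*Proof.* A level with $\phi_i=0$ leaves the feasible set unchanged. We may therefore keep only $m$ levels with the smallest tolerances and assume that $k=m$. Give $\mathbb R^m$ the maximum norm, and let

$$E=\{x\in[0,1]^m:x_{i-1}+4\epsilon_ix_i\le\tfrac12+\epsilon_i,\ \ 2\le i\le m\},$$

$$\phi_1(x,\mu)=(2\epsilon_1+\mu)x_1,\qquad\phi_i(x,\mu)=-x_{i-1}\quad(i\ge2).$$

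The assumptions of Theorem 2.1 clearly hold. Put

$$b_1=\frac{\epsilon_1}{2\epsilon_1+\mu},\qquad b_i=\frac12-\frac{b_{i-1}-1/2}{4\epsilon_i}.$$

All $b_i$ equal $1/2$ at $\mu=0$. We claim that, for small $\mu$,

$$S^i_\epsilon(\mu)=\{x\in E:x_1\le b_1,\ \ x_j\ge b_j-\epsilon_{j+1}\ \text{ for }j<i\}.$$

This is clear for $i=1$. On the displayed set, the defining inequalities give $x_i\le b_i$. For small $\mu$, the set contains

$$(b_1-\epsilon_2,\dots,b_{i-1}-\epsilon_i,b_i,0,\dots,0).$$

Thus the maximum of $x_i$ on it is $b_i$, and the claim for $i+1$ follows.

Consequently, $H(S^m_\epsilon(\mu),S^m_\epsilon(0))\ge|b_m-1/2|$. The derivative of $b_m$ at $\mu=0$ has absolute value $\prod_{i=1}^m(4\epsilon_i)^{-1}$. ■

Convexity in the second variable is not required in [13], but it cannot be dropped from Theorem 2.1.

**Example 2.1.** Let $E=M=[0,1]$, and let all tolerances equal $\epsilon\le2^{-k}$. Put $s_i=(-1)^{i-1}$, $\bar p_0=1$ and $\bar p_i=\bar p_{i-1}-s_i2^{-i}$. Define $f_i(x,y,\mu)=s_i\omega_i(y)(x-y)$, where

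$$\omega_1=2\epsilon+\mu,\qquad\omega_i(y)=\max\{0,\,2^i\epsilon+s_i(y-\bar p_{i-1})\}\quad(i\ge2).$$

These bifunctions are affine in $x$, zero on the diagonal, and Lipschitz in all variables uniformly in $\epsilon$.

On an interval, let $p$ be the endpoint maximizing $s_iy$. For $x$ in the interval, $\sup_y(-f_i(x,y,\mu))=\omega_i(p)|p-x|$. In particular, every level has an exact solution. By induction, for small $\mu$ the set $S^i_\epsilon(\mu)$ is the interval with endpoints $p_{i-1}$ and $p_i$, where

$$p_0=1,\qquad p_i=p_{i-1}-s_i\epsilon/\omega_i(p_{i-1}).$$

At $\mu=0$ we have $p_i=\bar p_i$, $dp_1/d\mu=1/(4\epsilon)$, and $dp_i/dp_{i-1}=1+4^{-i}/\epsilon$ for $i\ge2$. The Lipschitz constant of $S^k_\epsilon$ is therefore at least $2^{-k(k+1)}\epsilon^{-k}$, although $n=1$.

## 3. APPLICATIONS

We now consider the two special cases treated in [13]. For optimization problems, we also study the dependence on the number of levels.

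### 3.1. Optimization Problems

Let $f_i(x,y,\mu)=\phi_i(y,\mu)-\phi_i(x,\mu)$, and let all tolerances equal a number $\epsilon\in(0,1/4]$. Then $S^i_\epsilon(\mu)$ consists of the $\epsilon$-minimizers of $\phi_i(\cdot,\mu)$ on $S^{i-1}_\epsilon(\mu)$.

Let $\Lambda_{n,k}(\epsilon)$ be the supremum of the Lipschitz constants of $\mu\mapsto S^k_\epsilon(\mu)$ over all spaces and data such that

- $\dim E\le n$ and $\operatorname{diam}E\le1$;
- each $\phi_i(\cdot,\mu)$ is convex and $1$-Lipschitz;
- each $\phi_i(x,\cdot)$ is $1$-Lipschitz.

Theorems 2.1 and 2.2 give the following result.

**Corollary 3.1.** *With $m=\min\{n,k\}$, we have $4^{-m}\epsilon^{-m}\le\Lambda_{n,k}(\epsilon)\le2C_n^k\epsilon^{-m}$.*

To describe the growth in $k$, let $\beta_n$ be the positive solution of

$$\beta^{-1}+\beta^{-3}+\dots+\beta^{-(2n-1)}=1.$$

Thus $\beta_1=1$, $\beta_2=1.465\ldots$ and $\beta_3=1.570\ldots$. The sequence increases strictly to the golden ratio $\varphi$, at which the corresponding infinite series equals $1$.

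**Lemma 3.1.** *Color each of $1,\dots,k$ with one of two colors. For each $i$, let $J_i$ consist of at most $n$ indices smaller than $i$, all of the color opposite to that of $i$. If $y_i\le1+\sum_{j\in J_i}y_j$ for all $i$, then $y_i\le i\beta_n^i$.*

*Proof.* Write $\beta=\beta_n$ and $U_m=\sum_{t=1}^m\beta^{1-2t}$. Then $U_0=0$, $U_m=\beta^{-1}+\beta^{-2}U_{m-1}$, and $U_m\le1$ for $m\le n$. A *run* is a maximal block of consecutive indices of one color. Let $a(i)$ be the first index of the run containing $i$.

We claim that, if $J$ consists of $m\le n$ indices of one color, all smaller than an integer $b$, then

$$\sum_{j\in J}\beta^{a(j)}\le U_m\beta^b.\tag{8}$$

We use induction on $m$, the case $m=0$ being trivial. Suppose that the last run meeting $J$ starts at $a$ and contains $r$ elements of $J$. Then $a\le b-r$, and the other elements of $J$ are smaller than $a-1$. The sum in (8) is thus at most

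$$r\beta^a+U_{m-r}\beta^{a-1}\le T_r\beta^b,\qquad T_r:=r\beta^{-r}+\beta^{-r-1}U_{m-r}.$$

Now $T_1=U_m$, and for $1\le r<m$,

$$T_r-T_{r+1}=\beta^{-r-1}(\beta-1)(r-U_{m-r})\ge0.$$

This proves (8).

All elements of $J_i$ are smaller than $a(i)$. If $y_j\le j\beta^{a(j)}$ for $j<i$, then (8) gives $y_i\le1+(i-1)\beta^{a(i)}\le i\beta^{a(i)}$. The lemma follows by induction. ■

**Theorem 3.1.** *The following estimates hold for all $k\ge1$ and $\epsilon\in(0,1/4]$.*

(a) *For each $\beta>\beta_n$, there is a constant $c$, depending only on $n$ and $\beta$, such that $\Lambda_{n,k}(\epsilon)\le\epsilon^{-c}\beta^k$.*

(b) *For each $m\ge1$, $\Lambda_{2m-1,k}(\epsilon)\ge\beta_m^{k-2m}/\epsilon$. Moreover, $\Lambda_{2,k}(\epsilon)\ge\varphi^{(k-3)/2}/\epsilon$.*

*Consequently, $\Lambda_{n,k}(\epsilon)$ grows exponentially in $k$ if and only if $n\ge2$, and*

$$\beta_{\lceil n/2\rceil}\le\liminf_{k\to\infty}\Lambda_{n,k}(\epsilon)^{1/k}\le\limsup_{k\to\infty}\Lambda_{n,k}(\epsilon)^{1/k}\le\beta_n<\varphi.$$

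*Proof.* (a) Fix $\mu\ne\mu'$ and put $\delta=\|\mu-\mu'\|$. Write $\phi_i=\phi_i(\cdot,\mu)$ and $K_i=S^i_\epsilon(\mu)$. Let $x_i$ minimize $\phi_i$ on $K_{i-1}$, and put

$$v_i=\phi_i(x_i),\qquad\sigma_i=v_i+\epsilon-\phi_i.$$

Primes denote the same objects for $\mu'$. The functions $\sigma_i$ are concave, $\sigma_i(x_i)=\epsilon$, and $\sigma_i\ge\epsilon-1$ on $E$. Also,

$$K_i=\{x\in E:\sigma_j(x)\ge0\ \text{ for }j\le i\}.$$

We may assume that $\dim E\ge1$. Let $V_i$ be the volume of $K_i$ in the affine hull of $E$, normalized by $V_0=1$. We shall use Helly's theorem [15, Theorem 21.6]: a finite family of convex sets in $\mathbb R^n$ has a common point if every subfamily of at most $n+1$ sets does.

*Step 1. A Slater point whose slack does not depend on $k$.* Put $\tau=\epsilon/2$ and $s=\tau^{n+1}$. Given $j_1<\dots<j_r$, define $z_1=x_{j_1}$ and $z_t=(1-\tau)x_{j_t}+\tau z_{t-1}$. For $t\ge2$, concavity gives

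$$\sigma_{j_t}(z_t)\ge\epsilon-\tau=\tau,\qquad\sigma_j(z_t)\ge\tau\sigma_j(z_{t-1})\quad(j<j_t).$$

Hence $\sigma_{j_t}(z_r)\ge\tau^r$ for all $t\le r$. By Helly's theorem, there is $z\in E$ with

$$\sigma_j(z)\ge s,\qquad j=1,\dots,k.\tag{9}$$

Since $(1-s)s+s(\epsilon-1)\ge0$, we have $(1-s)z+sE\subset K_k$. Therefore $V_k\ge s^n$.

*Step 2. Multipliers.* The convex sets $\{x\in E:\phi_i(x)<v_i\}$ and $\{x\in E:\sigma_j(x)\ge0\}$, $j<i$, have no common point. By Helly's theorem, at most $n+1$ of them already have none. By (9), this subfamily includes the first set. Hence there is $I_i\subset\{1,\dots,i-1\}$ with $|I_i|\le n$ and

$$v_i=\min\{\phi_i(x):x\in E,\ \sigma_j(x)\ge0\ \text{ for }j\in I_i\}.$$

This convex program has the Slater point $z$. The Lagrange multiplier theorem [15, Theorem 28.2] gives $\lambda_{ij}\ge0$ such that

$$\phi_i(x)-v_i\ge\sum_{j\in I_i}\lambda_{ij}\sigma_j(x),\qquad\forall x\in E.\tag{10}$$

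Taking $x=z$ shows that $\sum_j\lambda_{ij}\le1/s$.

Fix $\alpha>1$ with $\alpha\beta_n<\beta$. Put $\xi=1-(1-1/\alpha)^n<1$, and choose an integer $p\ge1$ with $n\xi^{p-1}\le1$. We claim that

$$\lambda_{ij}\le\alpha(V_j/V_i)^p.\tag{11}$$

Only the case $\lambda:=\lambda_{ij}>\alpha$ needs proof. By (10), $\sigma_j\le\epsilon/\lambda$ on $K_i$. For $1/\lambda<t<1$, we have $\sigma_j\ge t\epsilon$ on the subset $tx_j+(1-t)K_j$ of $K_j$. This subset is thus disjoint from $K_i$. Letting $t\downarrow1/\lambda$, we obtain

$$V_i/V_j\le1-(1-1/\lambda)^n\le\min\{n/\lambda,\xi\}.$$

Hence $(V_i/V_j)^p\le1/\lambda$, which proves (11).

*Step 3. Errors in the optimal values.* Put $e_i=v_i'-v_i$. On $K_j'$ we have $\sigma_j\ge-e_j-\delta$. Applying (10) at $x_i'$ therefore gives

$$-e_i\le\delta+\sum_{j\in I_i}\lambda_{ij}(e_j+\delta)\le\frac{2\delta}s+\sum_{j\in I_i}\lambda_{ij}e_j.$$

Interchanging $\mu$ and $\mu'$ gives

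$$e_i\le\frac{2\delta}s-\sum_{j\in I_i'}\lambda_{ij}'e_j.$$

Color $i$ according to whether $e_i<0$ or $e_i\ge0$. Use the first inequality in the former case and the second in the latter. Terms whose index has the same color as $i$ are nonpositive and can be discarded. With $W_i=V_iV_i'\in[s^{2n},1]$, (11) and its primed version yield

$$|e_i|\le\frac{2\delta}s+\alpha\sum_{j\in J_i}(W_j/W_i)^p|e_j|,$$

where $J_i$ consists of at most $n$ earlier indices of the opposite color. Lemma 3.1 now applies to $y_i=s\,\alpha^{-i}W_i^p|e_i|/(2\delta)$. It follows that

$$e:=\delta+\max_i|e_i|\le3\delta\,s^{-1-2np}\,k(\alpha\beta_n)^k.$$

*Step 4. The Hausdorff estimate.* If $x\in K_k'$, then $\sigma_j(x)\ge-e$ for all $j$. By (9), the point $(sx+ez)/(s+e)$ lies in $K_k$, and its distance from $x$ is at most $e/s$. By symmetry,

$$H(K_k,K_k')\le3\delta\,s^{-2-2np}\,k(\alpha\beta_n)^k.$$

Since $\alpha\beta_n<\beta$, $s=(\epsilon/2)^{n+1}$ and $\epsilon\le1/4$, this proves (a).

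(b) Let $E=\{(x_0,\dots,x_n):x_j\ge0,\ \sum_jx_j=1\}$, with the norm $\frac12\|\cdot\|_1$, and let $M=[0,1]$. Then $\operatorname{diam}E=1$, and every sum of distinct coordinates is $1$-Lipschitz on $E$.

Fix $\theta\in(1/2,1)$ and put $h=(1-\theta)/(2k)$. For each level $i$, we choose below a coordinate $c_i$ and a set $P_i$ of coordinates, with $c_i\notin P_i$. Put $a^i_j=h\,|\{r\le i:c_r=j\}|$ and

$$\phi_i(x,\mu)=\epsilon\max\Big\{\psi_i(x,\mu),\ 1+\frac{a^i_{c_i}-x_{c_i}}\theta\Big\},$$

where $\psi_1=\mu/\epsilon$ and $\psi_i=\sum_{j\in P_i}(x_j-a_j^{i-1})$ for $i\ge2$. These data are allowed in the definition of $\Lambda_{n,k}(\epsilon)$.

Starting from $d^0=0$ and $u_1=\mu/\epsilon$, define

$$u_i=\sum_{j\in P_i}d_j^{i-1}\ \ (i\ge2),\qquad d^i_{c_i}=-\theta u_i,\qquad d^i_j=d^{i-1}_j\ \ (j\ne c_i).$$

All these numbers are $O(\mu)$, and $a^i_j+d^i_j\ge0$ for small $\mu$. We claim that, for small $\mu$,

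$$S^i_\epsilon(\mu)=\{x\in E:x_j\ge a^i_j+d^i_j\ \text{ for all }j\}.\tag{12}$$

This holds for $i=0$. Assume it for $i-1$. Then $u_i\le\psi_i\le u_i+1$ on the simplex $S^{i-1}_\epsilon(\mu)$. At its vertex maximizing $x_{c_i}$, we have $\psi_i=u_i$ and $x_{c_i}-a^i_{c_i}=1-ih+O(\mu)$. Since $1-ih>\theta$, the second entry of the maximum is smaller than $u_i$ there when $\mu$ is small. The optimal value is thus $\epsilon u_i$, and level $i$ adds exactly the constraint $x_{c_i}\ge a^i_{c_i}-\theta u_i$. For small $\mu$, this supersedes the previous bound on $x_{c_i}$, which proves (12).

Comparing the minima of $x_{c_k}$ on the two sets, we get

$$H(S^k_\epsilon(\mu),S^k_\epsilon(0))\ge\theta|u_k|.\tag{13}$$

Let $n=2m-1$. Take $c_i\equiv i\pmod{2m}$, and let $P_i$ consist of the coordinates of parity opposite to $i$. With $u_i=0$ for $i\le0$, we have

$$u_i=-\theta(u_{i-1}+u_{i-3}+\dots+u_{i-2m+1}),\qquad i\ge2.$$

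As $\theta\uparrow1$, the ratio $\epsilon u_i/\mu$, which does not depend on $\mu$, tends to $(-1)^{i-1}N_i$. Here

$$N_i=0\ \ (i\le0),\qquad N_1=1,\qquad N_i=N_{i-1}+N_{i-3}+\dots+N_{i-2m+1}\ \ (i\ge2).\tag{14}$$

Since $N_i\ge1$ for $1\le i\le2m$, induction gives $N_i\ge\beta_m^{i-2m}$ for all $i\ge1$. The first estimate follows from (13).

Let $n=2$. For even $i$, take $c_i=0$ and $P_i=\{1,2\}$. For odd $i$, let $c_i$ alternate between $1$ and $2$, and take $P_i=\{0\}$. Then $u_i=-\theta(u_{i-1}+u_{i-3})$ for even $i$, and $u_i=-\theta u_{i-1}$ for odd $i\ge3$. As $\theta\uparrow1$, the ratio $\epsilon|u_k|/\mu$ tends to the Fibonacci number $F_{\lfloor k/2\rfloor+1}$, where $F_1=F_2=1$. Since $F_j\ge\varphi^{j-2}$, the second estimate follows.

The final assertions follow because $\Lambda_{n,k}(\epsilon)$ is nondecreasing in $n$ and $\beta_1=1$. ■

**Remark 3.1.** Step 3 explains the golden ratio. An optimal value that is too high relaxes the later problems and so lowers their values. Errors therefore reinforce one another only along chains of alternating signs, which leads to (14).

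### 3.2. Variational Inequalities

Let $g_i:E\times M\to X^*$ and $f_i(x,y,\mu)=\langle g_i(x,\mu),y-x\rangle$. We again allow different tolerances at different levels.

**Corollary 3.2.** *Let $\widetilde\epsilon\in(0,\infty)^k$ and $L_0,L_1>0$. Assume that, for $i=1,\dots,k$,*

(i) *$g_i(\cdot,\mu)$ is affine, monotone and $L_1$-Lipschitz on $E$ for every $\mu\in M$;*

(ii) *$\|g_i\|\le L_0$ on $E\times M$;*

(iii) *$g_i(x,\cdot)$ is $\ell$-Lipschitz on $M$ for every $x\in E$.*

*Put $L=L_0+L_1D$. Then, for all $\mu,\mu'\in M$ and $\epsilon,\epsilon'\ge\widetilde\epsilon$,*

$$H(S^k_\epsilon(\mu),S^k_{\epsilon'}(\mu'))\le\frac{C_n^k\,\Pi_n(\widetilde\epsilon)}L\big(\|\epsilon-\epsilon'\|_\infty+\ell D\|\mu-\mu'\|\big).$$

*Proof.* As in [13, Corollary 3.2], and omitting $\mu$, we have for $t\in[0,1]$

$$f_i(tx+(1-t)x',y)-tf_i(x,y)-(1-t)f_i(x',y)=t(1-t)\langle g_i(x)-g_i(x'),x-x'\rangle\ge0.$$

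Moreover, $f_i$ is zero on the diagonal, affine in $y$, $L$-Lipschitz in $x$ and $\ell D$-Lipschitz in $\mu$. Theorem 2.1 applies. ■

By Theorem 2.2, the order $\Pi_n$ is attained by operators that do not depend on $x$. The last example shows that such operators also produce exponential growth in $k$ when $n\ge5$.

**Example 3.1.** Let $n=2m+1$ with $m\ge2$, let $M=[0,1/2]$, and let all tolerances equal $\epsilon\le1/4$. Give $\mathbb R^n$ the maximum norm, index its coordinates modulo $n$, and put

$$E=\{x\ge0:x_r+x_{r-1}+x_{r-3}+\dots+x_{r-2m+1}\le1\ \text{ for all }r\}.$$

Let $\bar b_i=4^{i-k-1}$ for $1\le i\le k$, and $\bar b_i=0$ for $i\le0$. Put $\tau_i=1-\bar b_i-\sum_{t=1}^m\bar b_{i-2t+1}\ge2/3$. Define constant operators by

$$\langle g_1,x\rangle=-(\epsilon/\tau_1+\mu)x_1,\qquad\langle g_i,x\rangle=-(\epsilon/\tau_i)x_i\quad(i\ge2).$$

Let $b_i=0$ for $i\le0$, and

$$b_1=1-\frac{\epsilon}{\epsilon/\tau_1+\mu},\qquad b_i=1-\tau_i-\sum_{t=1}^mb_{i-2t+1}\quad(i\ge2).$$

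Then $b_i=\bar b_i$ at $\mu=0$. We claim that $S^i_\epsilon(\mu)=\{x\in E:x_j\ge b_j,\ 1\le j\le i\}$ for small $\mu$.

This is clear for $i=1$. At level $i\ge2$, the coordinate $x_i$ is maximized by placing the other coordinates at their lower bounds. Only the inequality with $r\equiv i$ involves both $x_i$ and $x_{i-1}$. It is the binding one, because $b_{i-1}>\sum_{j<i-1}b_j$. The maximum of $x_i$ is therefore $b_i+\tau_i$, and the claim follows.

The minimum of $x_k$ on $S^k_\epsilon(\mu)$ is $b_k$. With $N_k$ as in (14), its derivative at $\mu=0$ has absolute value $\tau_1^2N_k/\epsilon$. Hence the Lipschitz constant of $S^k_\epsilon$ is at least $4\beta_m^{k-2m}/(9\epsilon)$.
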